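# Every Piecewise Affine Function on a Polytope, with at Most $2^b$ Regions Meeting at a Point, Can Be Obtained by Solving a Parametric Linear Program with $b$ Binary Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*— A continuous piecewise affine function is known to be a linear image of the unique solution of a parametric linear program. We ask how many integer variables must be added when the function has jumps. For functions on a polytope, and programs with bounded integer variables or a rational constraint matrix, the answer is exactly $\lceil\log_2 s\rceil$. Here $s$ is the least number of continuous piecewise affine functions whose graphs cover the given graph. We prove that $s$ never exceeds the largest number of regions meeting at one point, however many regions there are, and we give a formula for $s$ in the scalar case. For rational input data, whether $b$ integer variables suffice is decidable if the function is scalar or $b\le1$. It is undecidable for every fixed $b\ge2$, already for functions with two components.**

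## I. Introduction

Parametric mixed-integer linear programs (PMILPs) arise in the optimal control of hybrid systems [1], [2]. We write them as

$$S(p):=\arg\min_{w=(z,y)}\ c^\top w\qquad\text{s.t.}\quad Aw\le h+Gp,\quad z\in\mathbb R^{\hat n},\quad y\in\mathbb Z^b, \tag{1}$$

where the parameter $p$ ranges over a full-dimensional polytope $\Omega\subset\mathbb R^m$. Throughout the paper we assume that *either the constraints bound $y$ for $p\in\Omega$, or $A$ is rational*. For $b=0$, problem (1) is a parametric linear program (PLP).

Where solutions of (1) exist, they can be chosen piecewise affine (PWA), but in general not continuous. A PWA function $f:\Omega\to\mathbb R^n$ is given by

$$f(p)=f_i(p):=L_ip+l_i,\qquad p\in\operatorname{int}(\Omega_i),$$

where the *regions* $\Omega_1,\dots,\Omega_{n_r}$ are full-dimensional polytopes with disjoint interiors and union $\Omega$. They need not meet face to face. On region boundaries we record all limit values,

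$$F(p):=\{f_i(p)\mid p\in\Omega_i\}.$$

The graph of $F$ is the closure of the graph of $f$, so refining the partition does not change $F$. The *order* $\omega$ of the partition is the largest number of regions with a common point.

Hempel, Goulart and Lygeros [3], [4] proved that every *continuous* PWA function is a linear image of the unique solution of a PLP with at most $2n$ variables. Nguyen et al. [5] reduced this number to $n+1$. A discontinuous PWA function can still be one of the minimizers of a PLP [6], but uniqueness is lost, and the program no longer determines the function. Integer variables restore uniqueness. This paper asks how many of them are needed.

The known answers concern *feasibility* models, which describe the graph of $F$ by mixed-integer constraints alone. For these, $\lceil\log_2n_r\rceil$ binary variables suffice [7]. For generic offsets $l_i$ that many integer variables are also necessary, by the midpoint lemma of Lubin, Vielma and Zadik [8]. We show that an objective function replaces $n_r$ by $\omega$. One binary variable therefore suffices on an interval, and two suffice on any rectangular grid in the plane. We also characterize the exact minimum for every $f$. It can exceed what is needed near any single point by an arbitrary amount, and in general it cannot be computed.

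Among related results, Basu, Ryan and Sankaranarayanan [9] characterize the sets representable by mixed-integer bilevel programs. Those programs have upper-level variables and constraints, which are absent here. Löfberg [10] uses the construction of [3] to prove that stability of linear model predictive control is undecidable. Our undecidability result involves no dynamics.

Several of our tools come from earlier work. The upper bound builds on the convex decomposition in [3]. The lower bound adapts the parity argument of [8], which does not apply directly because the midpoint of two optimal solutions need not be optimal. Sorting the values of a real multivalued function is a standard device [11]. Topological lower bounds on the number of continuous branches of a computation appear in [12]–[14]. Undecidability is obtained by reduction from a theorem of Čadek et al. [15].

*Notation:* The $j$th component of a vector $a$ is $a^{[j]}$, and $\mathbf 1$ is the all-ones vector. The map $\operatorname{sat}$ clips each component to $[-1,1]$. A *polyhedral set* is a finite union of polytopes. A subcomplex of a triangulation is *full* if it contains every simplex all of whose vertices it contains. Finitely many polyhedral subsets of a polytope can always be made full subcomplexes of one triangulation, by cutting with hyperplanes and subdividing barycentrically [16].

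## II. Extended Inverse Mixed-Integer Linear Programming

As in [3], we allow a linear map to be applied to the minimizer.

**Definition 1 (Generating PMILP):** The PMILP (1) *generates* $f$ if there is a matrix $T$ such that $TS(p)=\{f(p)\}$ for all $p$ in a dense subset of $\bigcup_i\operatorname{int}(\Omega_i)$. We write $b^*(f)$ for the least number of integer variables in a PMILP that generates $f$.

This requirement is deliberately weak, which strengthens the lower bounds. The programs we construct are exact at every parameter.

**Definition 2 (Sheet number):** Continuous PWA functions $g_1,\dots,g_s:\Omega\to\mathbb R^n$ are *sheets covering $f$* if
$$F(p)\subseteq\{g_1(p),\dots,g_s(p)\}\qquad\text{for all }p\in\Omega .$$
The least such $s$ is denoted by $s(f)$.

Our first main result relates these two numbers.

**Theorem 1 (Number of integer variables):** Let $f:\Omega\to\mathbb R^n$ be PWA on a partition of order $\omega$ of the polytope $\Omega$.

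1. We have $b^*(f)=\lceil\log_2s(f)\rceil$. The minimum is attained by a PMILP with $n+1$ continuous variables whose integer variables are binary. This PMILP satisfies $TS(p)=F(p)$ for every $p\in\Omega$, and its minimizer is unique outside finitely many hyperplanes.
2. We have $\max_p|F(p)|\le s(f)\le\omega$. Hence $b^*(f)\le\lceil\log_2\omega\rceil$, with equality for generic offsets $l_i$.
3. If $n=1$, then $s(f)$ equals the number $\mu(f)$ defined by the recursion (4) below.

The proof is given in Section II-D, after a sequence of lemmas.

### A. From Sheets to Programs

We will repeatedly use the following standard extension property.

**Lemma 2 (PWA extension):** Let $E\subset\Omega\times\mathbb R^n$ be a polyhedral set whose projection to $\Omega$ is injective. Then $E$ lies in the graph of a continuous PWA function on $\Omega$.

*Proof:* The set $E$ is a compact graph, so it defines a continuous function. This function is affine on the projection of each polytope of $E$. Triangulate $\Omega$ with these projections as subcomplexes, assign zero to all other vertices, and interpolate. ∎

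**Lemma 3 (Inverse PMILP from sheets):** If $s(f)\le2^b$, then some PMILP with $n+1$ continuous and $b$ binary variables satisfies $TS(p)=F(p)$ on $\Omega$. Its minimizer is unique outside finitely many hyperplanes.

*Proof:* Index the sheets by $\alpha\in\{0,1\}^b$, with repetitions if necessary. Refine the partition until all sheets are affine on every region. Each region is then covered by the finitely many affine subspaces on which some $g_\alpha$ equals its local function. One of these subspaces must contain the whole region. Assign the region to one such $\alpha$, and let $C_\alpha$ be the union of the regions assigned to $\alpha$. Then

$$F(p)=\{g_\alpha(p)\mid p\in C_\alpha\}. \tag{2}$$

Let $\delta_\alpha(p)$ be the $\infty$-norm distance from $p$ to $C_\alpha$, with $\delta_\alpha:=1$ if $C_\alpha$ is empty. This function is continuous and PWA. Define

$$u_{\alpha,0}:=\frac{\delta_\alpha-\mathbf 1^\top g_\alpha}{n+1},\qquad u_{\alpha,j}:=u_{\alpha,0}+g_\alpha^{[j]},\quad j=1,\dots,n,$$

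so that $\sum_{j=0}^nu_{\alpha,j}=\delta_\alpha$.

Every continuous scalar PWA function on $\Omega$ is a difference of two convex PWA functions [3, Lemma 4], [17]. Decompose each $u_{\alpha,j}$ in this way, and let $\eta$ be the sum of all subtracted parts. Then every $\gamma_{\alpha,j}:=u_{\alpha,j}+\eta$ is convex. Choose $M$ with $\gamma_{\alpha,j}-\gamma_{\beta,j}\le M$ on $\Omega$ for all $\alpha,\beta,j$, and consider

$$\min_{z,\ y\in\{0,1\}^b}\ \sum_{j=0}^nz_j\qquad\text{s.t.}\quad z_j\ge\gamma_{\alpha,j}(p)-M\|y-\alpha\|_1\quad\forall\alpha,j. \tag{3}$$

Each $\gamma_{\alpha,j}$ is a maximum of finitely many affine functions, and $\|y-\alpha\|_1$ is affine in $y\in[0,1]^b$. Hence (3) has the form (1).

For fixed $y=\beta$ the constraints reduce to $z_j\ge\gamma_{\beta,j}(p)$. The unique best choice is $z_j=\gamma_{\beta,j}(p)$, with cost $(n+1)\eta(p)+\delta_\beta(p)$. Since the sets $C_\alpha$ cover $\Omega$, the value $\beta$ is optimal exactly when $p\in C_\beta$. In the interior of a refined region there is only one such $\beta$. With $Tw:=(z_j-z_0)_{j=1}^n$ the output is $g_\beta(p)$, and (2) gives $TS(p)=F(p)$. ∎

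### B. From Programs to Sheets

A general integer variable can take many more than two values. The next lemma shows that this does not help.

**Lemma 4 (One sheet per parity class):** If a PMILP with $b$ integer variables generates $f$, then $s(f)\le2^b$.

*Proof:* Let $D$ be the dense set of Definition 1, and let $\Gamma:=\{(p,w)\mid p\in\Omega,\ Aw\le h+Gp\}$.

*Step 1: Finitely many values of $y$ suffice.* This is clear if $y$ is bounded. If $A$ is rational, then
$$\Gamma=\Gamma_0+\{0\}\times\operatorname{cone}(r_1,\dots,r_N)$$
for a polytope $\Gamma_0$ and integer vectors $r_j$. Since $S(p)$ is nonempty for some $p$, we have $c^\top r_j\ge0$ for all $j$. Take a feasible point of (1) whose conic part is $\sum_j\lambda_jr_j$, and subtract $\sum_j\lfloor\lambda_j\rfloor r_j$. The result is feasible for the same $p$, costs no more, and lies in a fixed bounded set. In both cases, restricting $y$ to a suitable finite set $\mathcal Y$ leaves all optimal values unchanged.

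*Step 2: Affine optimal solutions.* Fixing $y\in\mathcal Y$ gives a PLP in $z$ that is feasible on a possibly empty polytope $P_y\subseteq\Omega$. This PLP is never unbounded, since an improving ray would make every $S(p)$ empty. It therefore has a PWA solution on $P_y$ [18]. The polytopes $P_y$ cover $D$, and hence cover $\Omega$.

Comparing the finitely many PWA value functions, we obtain a refinement of the partition into full-dimensional polytopes $R_k$ with affine maps $w_k(p)=(z_k(p),y_k)$. Each $w_k$ is feasible on $R_k$ and optimal on $\operatorname{int}(R_k)$. Since $D$ is dense, $Tw_k=f$ on $\operatorname{int}(R_k)$. Thus $F(p)=\{Tw_k(p)\mid p\in R_k\}$.

*Step 3: Equal parity excludes a jump.* Suppose that $p_0\in R_k\cap R_l$ and $y_k\equiv y_l\pmod 2$. By symmetry we may assume $c^\top w_k(p_0)\le c^\top w_l(p_0)$. The set $\frac12(p_0+\operatorname{int}(R_l))$ is a nonempty open subset of $\operatorname{int}(R_l)$. It therefore contains a point $\bar p=\frac12(p_0+q)$ of $D$, with $q\in R_l$. Consider

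$$\bar w:=\tfrac12\big(w_k(p_0)+w_l(q)\big)=w_l(\bar p)+\tfrac12\big(w_k(p_0)-w_l(p_0)\big).$$

By the first expression, $\bar w$ satisfies the constraints at $\bar p$ and its $y$-part is integral. By the second, it costs no more than the optimal point $w_l(\bar p)$. Both points therefore lie in $S(\bar p)$. As $TS(\bar p)$ is a singleton, $Tw_k(p_0)=Tw_l(p_0)$.

*Step 4: The sheets.* For each of the $2^b$ parity classes, take the union of the graphs of $Tw_k|_{R_k}$ over all $k$ with $y_k$ in that class. By Step 3 this polyhedral set projects injectively to $\Omega$. Lemma 2 extends it to a sheet, and these sheets cover $f$. ∎

### C. The Sheet Number of Scalar-Valued Functions

Cut $\Omega$ by the facet hyperplanes of all regions and by every hyperplane of the form $\{f_i^{[j]}=f_k^{[j]}\}$. This gives a complex of closed polytopes of all dimensions, which we call *cells*. Each region either contains a given cell $\tau$ or misses its relative interior. The *branches* over $\tau$ are the elements of

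$$F_\tau:=\{f_i|_\tau\mid\tau\subseteq\Omega_i\}.$$

At a relative interior point $p$ of $\tau$, distinct branches take distinct values, and these values form $F(p)$. If $\tau\subset\rho$, every branch over $\rho$ restricts to a branch over $\tau$.

Several branches can have the same restriction, so we count branches with weights. Working downward in dimension, define

$$\nu(\tau,\phi):=\max\Big\{1,\ \max_{\rho\supsetneq\tau}\sum_{\substack{\psi\in F_\rho\\ \psi|_\tau=\phi}}\nu(\rho,\psi)\Big\},\qquad \mu(f):=\max_\tau\sum_{\phi\in F_\tau}\nu(\tau,\phi). \tag{4}$$

**Lemma 5 (Weighted branch count):** Every PWA function satisfies $s(f)\ge\mu(f)$. If $n=1$, then $s(f)=\mu(f)$.

*Proof:* Let $g_1,\dots,g_s$ cover $f$. We show by downward induction that at each relative interior point $p$ of $\tau$, at least $\nu(\tau,\phi)$ sheets take the value $\phi(p)$. At least one sheet does. Given $\rho\supsetneq\tau$, take $q$ in the relative interior of $\rho$. By induction, at least $\sum_{\psi|_\tau=\phi}\nu(\rho,\psi)$ sheets agree at $q$ with a branch $\psi$ that restricts to $\phi$. If $q$ is close enough to $p$, continuity forces all these sheets to equal $\phi(p)$ at $p$. This completes the induction, and summing over $\phi$ gives $s\ge\mu(f)$.

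Now let $n=1$ and $\mu=\mu(f)$. For $p\in\tau$, let $M_\tau(p)$ be the multiset to which each $\phi\in F_\tau$ contributes $\nu(\tau,\phi)$ copies of $\phi(p)$. It has at most $\mu$ elements, and (4) gives

$$M_\rho(p)\subseteq M_\tau(p)\qquad\text{whenever }p\in\tau\subset\rho. \tag{5}$$

We construct a continuous PWA map $g:\Omega\to\mathbb R^\mu$ with nondecreasing entries such that the multiset of entries of $g(p)$ contains $M_\tau(p)$ whenever $p\in\tau$. The components of $g$ are then sheets covering $f$.

We proceed upward in dimension. At a vertex $\tau$, pad $M_\tau$ with zeros and sort. Next suppose that $g$ is defined on the boundary of a cell $\rho$. By (5), for $p\in\partial\rho$ we can remove $M_\rho(p)$ from $g(p)$. Let $e(p)$ be the sorted list of remaining entries, whose length does not depend on $p$.

The map $e$ is continuous. Indeed, it is bounded, and if $p_k\to p$, then any limit point of $e(p_k)$ is a sorted list that completes $M_\rho(p)$ to $g(p)$. There is only one such list. The map $e$ is also PWA. To see this, subdivide $\partial\rho$ so that all entries of $g$ and $M_\rho$ are affine on each piece, with pairwise differences of constant sign on its relative interior. There $e$ consists of fixed components of $g$.

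Extend $e$ to $\rho$ by Lemma 2, and let $g(p)$ be the sorted concatenation of $M_\rho(p)$ and $e(p)$. Sorting is continuous and PWA, and the new definition agrees with the old one on $\partial\rho$. ∎

Vectors cannot be sorted in this way. The *indices of the regions* can, and this gives a bound for every $n$.

**Corollary 6 (Order bound):** Every PWA function $f:\Omega\to\mathbb R^n$ satisfies $s(f)\le\omega$.

*Proof:* Let $\ell$ be the scalar function equal to $i$ on $\operatorname{int}(\Omega_i)$. Its branches are constants, so distinct branches have distinct restrictions. All weights in (4) equal one, and $\mu(\ell)=\omega$. By Lemma 5, $\ell$ is covered by sheets $t_1,\dots,t_\omega$. Put

$$E_k:=\bigcup_{i=1}^{n_r}\{(p,f_i(p))\mid p\in\Omega_i,\ t_k(p)=i\}.$$

These polyhedral sets cover the graph of $F$. Each projects injectively, because $t_k(p)$ determines $i$. Lemma 2 extends them to $\omega$ sheets. ∎

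### D. Proof of Theorem 1

Lemmas 3 and 4 give the first statement. The inequality $|F(p)|\le s(f)$ follows from Definition 2, and $s(f)\le\omega$ is Corollary 6. At a point where $\omega$ regions meet, generic offsets make the $\omega$ local values distinct, so $s(f)=\omega$. The third statement is Lemma 5. ∎

### E. Application to Control Systems

Consider a hybrid system $x^+=f_i(x,u)$ for $(x,u)\in\Omega_i$, with state $x\in\mathbb R^n$ and a polytopic state-input domain. No continuity is assumed. Theorem 1 provides the model

$$x^+\in TS(x,u)$$

with $n+1$ continuous and at most $\lceil\log_2\omega\rceil$ binary variables. On a switching surface, this model permits exactly the successors of the adjacent modes. If $(x,u)\in\mathbb R^m$ and at most $m+1$ regions meet at a point, as in a Voronoi partition in general position, then $\lceil\log_2(m+1)\rceil$ binary variables suffice for any number of modes.

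## III. Obstructions for Vector-Valued Functions

For scalar functions, (4) determines $b^*(f)$ from the behavior of $f$ near individual cells. For vector-valued functions there are also topological obstructions, which lead to our second main result.

**Theorem 7 (Deciding the number of integer variables):** Consider the problem of deciding whether $b^*(f)\le b$, where $f:\Omega\to\mathbb R^n$ is a PWA function on a polytope, given by rational data.

1. The problem is decidable if $n=1$ or $b\le1$.
2. For every fixed $b\ge2$ and $n\ge2$, it is undecidable in parameter dimension $m=2^{b+2}-5$, even under the promise that $b^*(f)\in\{b,b+1\}$.

In particular, no algorithm distinguishes two from three integer variables for PWA functions from a box in $\mathbb R^{11}$ to $\mathbb R^2$. We prove the theorem in Section III-C, after treating a single integer variable and showing that local information is insufficient.

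### A. One Integer Variable

**Lemma 8 (Two sheets):** We have $s(f)\le2$ if and only if both of the following hold.

- Every cell has at most two branches.
- The branches of each two-branch cell can be labeled $1$ and $2$ so that restriction between two-branch cells preserves labels.

*Proof:* Suppose that $g_1,g_2$ cover $f$. The first condition is immediate. The relative interior of a two-branch cell is connected, and the branches differ everywhere on it. Hence $g_1$ coincides with one branch on the whole cell and $g_2$ with the other. This defines the labels.

Conversely, on each two-branch cell let $g_k$ be the branch labeled $k$. These definitions agree on a common face, because that face has either one branch or two consistently labeled branches. They also cover $F$ on all faces of these cells.

Treat the remaining cells in order of increasing dimension. Such a cell $\rho$ has a single branch $\psi$. At each point of $\partial\rho$, one of $g_1-\psi$ and $g_2-\psi$ vanishes. Set both differences to zero at a relative interior point of $\rho$, and extend them linearly along the segments from that point to $\partial\rho$. The extensions are continuous and PWA, and at every point one of them vanishes. ∎

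### B. Local and Global Requirements Differ

**Proposition 9 (Unbounded gap):** For each $n\ge2$ there is a PWA function $f$ from a box in $\mathbb R^{2n}$ to $\mathbb R^n$ with $s(f)=n+1$, although two sheets suffice on a neighborhood of every point. Thus one integer variable suffices locally, while $\lceil\log_2(n+1)\rceil$ are needed globally.

*Proof:* Let $Y$ be the boundary of $[-1,1]^n$. For a sufficiently fine centrally symmetric triangulation, identifying antipodal points gives a simplicial double covering $\pi:Y\to K$. Since $\dim K=n-1$, we can embed $K$, affinely on each simplex, in a box $Q\subset\mathbb R^{2n-1}$. Triangulate $Q$ with a subdivision of $K$ as a full subcomplex, and lift that subdivision to $Y$.

For each full-dimensional simplex $\sigma$ of $Q$, the set $\sigma\cap K$ is a simplex or is empty. If it is nonempty, choose one of its two lifts. Let $a_\sigma:\sigma\to\mathbb R^n$ be the affine map that sends the vertices in $K$ to their chosen lifts and all other vertices to $0$. On $\sigma\cap\sigma'$ we have $a_\sigma=\pm a_{\sigma'}$ with a constant sign.

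The map $\theta(a):=2a-\operatorname{sat}(2a)$ is odd and vanishes exactly when $\|a\|_\infty\le\frac12$. Define

$$f(x,u):=\operatorname{sign}(u)\,\theta(a_\sigma(x)),\qquad x\in\operatorname{int}(\sigma),\quad 0<|u|\le1 .$$

Fix $x_0\in Q$ and consider the simplices $\sigma$ containing it. If $a_\sigma(x_0)=0$, then $f$ vanishes for $x$ near $x_0$. Otherwise, change signs so that all values $a_\sigma(x_0)$ agree. The maps then join to a continuous map $a$ near $x_0$, and the two sheets $\pm\theta\circ a$ cover $f$ there.

Now let $g_1,\dots,g_s$ cover $f$ on $Q\times[-1,1]$. For $v\in Y$ we have $F(\pi(v),0)=\{\pm\theta(v)\}$ and $\theta(v)\ne0$. The closed sets
$$\{v\in Y\mid g_k(\pi(v),0)=\theta(v)\},\qquad k=1,\dots,s,$$
therefore cover $Y$, and none contains an antipodal pair. By the Lusternik–Schnirelmann theorem [19], in any cover of an $(n-1)$-sphere by $n$ closed sets, one of the sets contains an antipodal pair. Hence $s\ge n+1$.

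Finally, cover $\mathbb R^n$ by the $n+1$ pointed cones over the facets of a simplex centered at the origin. Every set $F(p)$ lies in an antipodal pair or equals $\{0\}$. The part of the graph of $F$ with values in one cone therefore projects injectively, and Lemma 2 gives $n+1$ sheets. ∎

### C. Proof of Theorem 7

For $n=1$, evaluate (4). For $b=0$, check that every cell has one branch. For $b=1$, check the finite condition in Lemma 8. This proves the first statement.

For the second statement it suffices to take $n=2$, since appending zero components does not change $s(f)$. We use the following result.

> **Čadek et al. [15, Theorem 1.1(a)].** For every fixed even $d\ge2$, there is a finite simplicial $d$-sphere for which the following problem is undecidable. Given finite simplicial complexes $L\subseteq K$ with $\dim K=2d$ and a simplicial map $\varphi$ from $L$ to that sphere, does $\varphi$ extend continuously to $K$?

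We also use two standard facts about pairs of polyhedral sets. Extendability of a map depends only on its homotopy class [15, Corollary 3.1]. A continuous PWA map into a polyhedral set that has a continuous extension also has a continuous PWA extension, by relative simplicial approximation [20].

Put $r:=2^b$ and $d:=r-2$. Then $d$ is even and at least two. The polyhedral set

$$\Sigma:=\{a\in\mathbb R^r\mid\max_ia^{[i]}=1,\ \min_ia^{[i]}=-1\}$$

is a $d$-sphere. Indeed, the quotient map to $\mathbb R^r/\mathbb R\mathbf 1$ takes it homeomorphically onto the unit sphere of the norm $\frac12(\max-\min)$. The idea is that $r$ scalar sheets which cover both values $\pm1$ define, after saturation, a map into $\Sigma$. The second component of $f$ will prescribe that map on $L$.

*Step 1: Preparing the instance.* We may assume that $L$ is nonempty. We make it connected by attaching new edge paths between its components, to both $L$ and $K$, and mapping them to edge paths in the sphere. We then compose $\varphi$ with a fixed rational PWA homotopy equivalence into $\Sigma$, which exists by simplicial approximation. Neither change affects extendability.

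Embed $K$ in a box $Q\subset\mathbb R^{4d+1}$ by placing its vertices at rational points of the moment curve. Compute a rational triangulation of $Q$ in which $K$ and $L$ are full subcomplexes and $\varphi$ is affine on each simplex of $L$.

*Step 2: Thickening.* Let $\lambda_L:Q\to[0,1]$ be affine on each simplex, equal to $1$ at the vertices of $L$ and to $0$ at all other vertices. Define $\lambda_K$ likewise, and put

$$L':=\{\lambda_L\ge\tfrac12\}\ \subseteq\ K':=\{\lambda_K\ge\tfrac12\}.$$

Both sets are unions of full-dimensional polytopes. Discarding the barycentric coordinates of vertices outside $L$ and renormalizing gives a deformation retraction $\pi_L:L'\to L$, by fullness. Define $\pi_K:K'\to K$ in the same way.

Extend $\varphi$ to $\tilde\varphi:Q\to\mathbb R^r$ by assigning zero to the other vertices and interpolating. On $L'$ we have $\tilde\varphi=\lambda_L\cdot(\varphi\circ\pi_L)$. Since $2\lambda_L\ge1$ there, the PWA map $\psi:=\operatorname{sat}(2\tilde\varphi)$ sends $L'$ into $\Sigma$. Decreasing the factor $2\lambda_L$ to $1$ shows that $\psi|_{L'}$ is homotopic to $\varphi\circ\pi_L$ within $\Sigma$.

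*Step 3: The function.* Let $\delta:=\max\{0,2\lambda_L-1\}$. It equals $1$ on $L$ and vanishes on the closure of $Q\setminus L'$. Partition $[-1,1]^2$ into rational convex polygons $U_1,\dots,U_r$ that all contain the origin. For $u\in\operatorname{int}(U_i)$ define

$$f(x,u):=\begin{cases}\big(\psi^{[i]}(x),\ i\,\delta(x)\big)&x\in L',\\ \big((-1)^i,\ 0\big)&x\in K'\setminus L',\\ (1,\ 0)&x\in Q\setminus K'.\end{cases} \tag{6}$$

This is a rational PWA function, computable from the instance, on a box of dimension $4d+3=2^{b+2}-5$.

For $x\in L$, the set $F(x,0)$ contains the $r$ distinct points $(\psi^{[i]}(x),i)$. The $r$ functions $(\psi^{[i]},i\delta)$ and the two constants $(\pm1,0)$ cover $f$. Thus $r\le s(f)\le r+2$, and $b^*(f)\in\{b,b+1\}$ by Theorem 1. It remains to show that $s(f)=r$ exactly when $\varphi$ extends to $K$.

*Step 4: An extension gives $r$ sheets.* Let $\Phi:K\to\Sigma$ extend $\varphi$. On $L'$ we have homotopies

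$$\Phi\circ\pi_K\ \simeq\ \Phi\circ\pi_K\circ\pi_L=\varphi\circ\pi_L\ \simeq\ \psi .$$

Since $\Phi\circ\pi_K$ is defined on all of $K'$, the map $\psi|_{L'}$ has a continuous PWA extension $\Psi:K'\to\Sigma$. Extend $\Psi$ to a map $Q\to\mathbb R^r$ by Lemma 2, and add $(1-\max_i\Psi^{[i]})\mathbf 1$. This leaves $\Psi$ unchanged on $K'$ and makes its largest component equal to $1$ everywhere.

Set $g_i(x,u):=(\Psi^{[i]}(x),i\delta(x))$. These sheets cover the first case of (6), since $\Psi=\psi$ on $L'$. On the closure of $K'\setminus L'$ we have $\delta=0$ and $\Psi\in\Sigma$, so they cover both values $(\pm1,0)$. On the closure of $Q\setminus K'$ we have $\delta=0$ and $\max_i\Psi^{[i]}=1$, so they cover $(1,0)$. Hence $s(f)=r$.

*Step 5: A cover by $r$ sheets gives an extension.* Let $g_1,\dots,g_r$ cover $f$. For $x\in L$, their values at $(x,0)$ must be the $r$ points $(\psi^{[i]}(x),i)$ in some order. The second components are continuous integer-valued functions on the connected set $L$, so the order does not depend on $x$. After renumbering, $g_i^{[1]}(x,0)=\psi^{[i]}(x)$ on $L$.

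For every $x\in K$, the set $F(x,0)$ contains a point with first component $1$ and a point with first component $-1$. This follows from $\psi(x)\in\Sigma$ if $x\in L'$, and from the second case of (6) otherwise. Therefore

$$x\mapsto\operatorname{sat}\big(g_1^{[1]}(x,0),\dots,g_r^{[1]}(x,0)\big)$$

maps $K$ into $\Sigma$ and extends $\psi|_L$. Since $\psi|_L$ is homotopic to $\varphi$, the map $\varphi$ extends as well. ∎

Saving one binary variable can consequently require a very large program.

**Corollary 10 (No computable size bound):** Consider the rational PWA functions from a box in $\mathbb R^{11}$ to $\mathbb R^2$ with $b^*(f)\le2$. No computable function of their description bounds the least size of a generating PMILP with two binary variables. Here size is the number of variables plus the number of constraints.

*Proof:* For a given $f$ and a given size, the existence of such a PMILP with real data is a first-order sentence over the reals. It is therefore decidable [21]. By Theorem 1, a computable size bound would allow us to decide whether $b^*(f)\le2$, contradicting Theorem 7. ∎

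## IV. Numerical Examples

### A. One-Dimensional Example

Let $f$ take the values $-1$, $2$ and $1$ on the regions $[-3,-1]$, $[-1,1]$ and $[1,3]$. No midpoint of two of the graph points $(-2,-1)$, $(0,2)$, $(2,1)$ lies in the graph of $F$. A feasibility model therefore needs two integer variables [8].

The sheets $g_0(p)=\operatorname{sat}(p)$ and $g_1(p)=2$ cover $f$. A simplified version of (3) is

$$\begin{aligned}\min_{z_0,z_1,\ y\in\{0,1\}}\quad&z_0+z_1\\ \text{s.t.}\quad&z_0\ge\tfrac12|p-1|-3y,&&z_0\ge|p|-\tfrac32-3(1-y),\\&z_1\ge\tfrac12|p+1|-3y,&&z_1\ge|p|+\tfrac12-3(1-y).\end{aligned}$$

For $y=0$ the optimal cost is $\max\{1,|p|\}$, and $z_1-z_0=\operatorname{sat}(p)$. For $y=1$ it is $2|p|-1$, and $z_1-z_0=2$. The first choice is better for $|p|>1$ and the second for $|p|<1$. At $p=\pm1$ they tie and return both limit values.

### B. Two-Dimensional Examples

A lookup table on an $N\times N$ grid with $N\ge2$ has order $\omega=4$. For generic entries, a feasibility model needs $\lceil2\log_2N\rceil$ integer variables, whereas $b^*(f)=2$ for every $N$.

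The weights in (4) cannot be omitted. On $[-1,1]^2$ let

$$f(p)=\begin{cases}2&p^{[1]}<0,\\0&p^{[1]}>0,\ p^{[2]}<0,\\p^{[1]}&p^{[1]}>0,\ p^{[2]}>0.\end{cases}$$

Here $|F(p)|\le2$ everywhere. However, the two branches over the positive $p^{[1]}$-axis both restrict to $0$ at the origin. At the origin the branch $0$ thus has weight two and the branch $2$ has weight one. Hence $s(f)=3$, and two integer variables are necessary.

## V. Conclusion and Outlook

We have characterized the number of integer variables needed to obtain a possibly discontinuous PWA function on a polytope from a PMILP. It is the rounded-up binary logarithm of the sheet number, and binary variables together with $n+1$ continuous variables attain it. The order of the partition gives a constructive upper bound that is exact for generic offsets. For rational data, the exact minimum is computable for scalar functions, but not for functions with two components.

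Our results count variables. The construction in Lemma 3 can have many constraints, and we make no claim about solution times. It remains open how few constraints suffice with $\lceil\log_2\omega\rceil$ binary variables, and in which parameter dimension undecidability first occurs.

## References

[1] A. Bemporad and M. Morari, "Control of systems integrating logic, dynamics, and constraints," *Automatica*, vol. 35, 1999.

[2] V. Dua and E. N. Pistikopoulos, "An algorithm for the solution of multiparametric mixed integer linear programming problems," *Annals of Operations Research*, vol. 99, 2000.

[3] A. B. Hempel, P. J. Goulart, and J. Lygeros, "Every continuous piecewise affine function can be obtained by solving a parametric linear program," in *European Control Conference*, 2013, pp. 2657–2662.

[4] A. B. Hempel, P. J. Goulart, and J. Lygeros, "Inverse parametric optimization with an application to hybrid system control," *IEEE Transactions on Automatic Control*, vol. 60, 2015.

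[5] N. A. Nguyen, S. Olaru, P. Rodriguez-Ayerbe, M. Hovd, and I. Necoara, "Constructive solution of inverse parametric linear/quadratic programming problems," *Journal of Optimization Theory and Applications*, vol. 172, 2017.

[6] N. A. Nguyen, S. Olaru, and P. Rodriguez-Ayerbe, "Any discontinuous PWA function is optimal solution to a parametric linear programming problem," in *IEEE Conference on Decision and Control*, 2015.

[7] J. P. Vielma and G. L. Nemhauser, "Modeling disjunctive constraints with a logarithmic number of binary variables and constraints," *Mathematical Programming*, vol. 128, 2011.

[8] M. Lubin, J. P. Vielma, and I. Zadik, "Mixed-integer convex representability," *Mathematics of Operations Research*, vol. 47, 2022. arXiv:1706.05135.

[9] A. Basu, C. T. Ryan, and S. Sankaranarayanan, "Mixed-integer bilevel representability," *Mathematical Programming*, vol. 185, 2021. arXiv:1808.03865.

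[10] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930, 2026.

[11] C. De Lellis and E. Spadaro, "Q-valued functions revisited," *Memoirs of the American Mathematical Society*, vol. 211, 2011.

[12] S. Smale, "On the topology of algorithms, I," *Journal of Complexity*, vol. 3, 1987.

[13] M. Ziegler, "Real computation with least discrete advice: A complexity theory of nonuniform computability," arXiv:0811.3782.

[14] S. Xiang and H. Li, "Revisiting the continuity of rotation representations in neural networks," arXiv preprint, 2020.

[15] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, and U. Wagner, "Extendability of continuous maps is undecidable," *Discrete & Computational Geometry*, vol. 51, 2014. arXiv:1302.2370.

[16] C. P. Rourke and B. J. Sanderson, *Introduction to Piecewise-Linear Topology*. Springer, 1972.

[17] A. Kripfganz and R. Schulze, "Piecewise affine functions as a difference of two convex functions," *Optimization*, vol. 18, 1987.

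[18] F. Borrelli, A. Bemporad, and M. Morari, "Geometric algorithm for multiparametric linear programming," *Journal of Optimization Theory and Applications*, vol. 118, 2003.

[19] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[20] E. C. Zeeman, "Relative simplicial approximation," *Proceedings of the Cambridge Philosophical Society*, vol. 60, 1964.

[21] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
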